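# THE PROBE COMPLEXITY OF SUPPRESSION DECISIONS IN HAWKES NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Choosing where to suppress an epileptic network begins with choosing what to stimulate. The PULSE method probes each of $p$ recorded sites separately and corrects its response for recurrent returns. We determine how far the number of stimulation patterns can be reduced, up to factors polylogarithmic in $p$. The setting is a stable nonnegative Hawkes network with hidden populations, known positive baseline rates, and a fixed suppression fraction. Every recorded site is eligible, and each calibrated multi-site pattern reveals its exact mean integrated response. Let $N$ be the sum of the squared suppression benefits divided by the largest of them, and let $\Delta$ be the largest own-site response. Finding the best target with probability $2/3$ takes $\widetilde\Theta(\min\{p,\,N+\log\Delta\})$ patterns in the worst case. The term $\log\Delta$ is the price of the return correction, and it must be paid sequentially. We construct networks with one dominant target and $\Delta=p^{O(t)}$ on which every $t$-round design needs $\Omega(p)$ patterns. In particular, for polynomially large $\Delta$, adaptive probing finds this target with $O(\log^3p)$ patterns, while nonadaptive probing needs $\Omega(p)$.

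## 1 INTRODUCTION

Stimulation mapping can guide focal treatment, but a session allows only a limited number of experiments. PULSE (Anonymous, 2027) identifies what those experiments have to measure in a linear Hawkes model. Let $R$ be the integrated response among the recorded sites, $r$ their baseline rates, and $c$ a vector of burden weights. Suppressing site $j$ by a fraction $\eta$ has benefit

$$V_j=\frac{\eta r_jb_j}{z_j},\qquad b_j=c^\top Re_j,\qquad d_j=R_{jj},\qquad z_j=1+\eta(d_j-1).\tag{1}$$

PULSE adapts the number of repetitions at each site, but it stimulates every candidate. With all $p$ sites eligible, these patterns suffice to reconstruct $R$. We ask whether the decision can be made with fewer patterns than reconstruction when several sites may be stimulated at once.

The numerator of Equation (1) is linear in $R$, so standard sketching finds its large entries. The difficulty is the denominator. Under a multi-site pattern, the own-site response of one site can be buried under much larger responses to the others. The best target may also have a negligible numerator. Two quantities govern the answer:

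$$N=\sum_{j=1}^p\Big(\frac{V_j}{V^\star}\Big)^2,\qquad \Delta=\max_jd_j,\qquad\text{where }V^\star=\max_jV_j.\tag{2}$$

Here $N\in[1,p]$ is an effective number of competing targets. We make two contributions.

**Finding the best target with few patterns.** Given exact mean responses, an adaptive procedure finds the best target with $\widetilde O(N+\log\Delta)$ patterns, without knowing either quantity (Theorem 1). It rests on one observation: a site that strongly interferes with the best target must itself be a good target.

**Showing that no design does much better.** Both terms are necessary in the same measurement model. The term $N$ follows from a standard argument (Theorem 2). Our main lower bound concerns the return correction (Theorem 3). On suitable networks with $\Delta\le3p^{14L}$, any design with $k$ patterns in $t$ rounds finds the best target with probability at most

$$\frac{k+6}{p}+2\sqrt{t/L}.$$

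Every other site has at most $4/(\eta p)$ times the best benefit. Probing $k$ random sites one at a time already succeeds with probability at least $k/p$. Thus, when $L\gg t$, multi-site stimulation offers no asymptotic gain in success probability.

Throughout, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log p$ and constants depending on $\eta$.

## 2 Related Work

**Suppression values.** Equation (1) and its validity under hidden populations are due to Anonymous (2027). That work gives no lower bound on measurement and no design that avoids probing every candidate. At $\eta=1$, the value has the form of the key-player index of Ballester et al. (2006). Our Lemma 1 is a consequence of the classical path-product inequality (Johnson & Smith, 1999).

**Sketching and adaptive sensing.** If the denominators were known, each pattern would give a linear measurement of the vector $V$. CountSketch would then find its large entries nonadaptively (Charikar et al., 2004), and adaptivity is known to improve logarithmic factors in such problems (Indyk et al., 2011). We borrow the random-sign estimator, the second-moment estimator of Alon et al. (1999), and subsampling at several rates (Indyk & Woodruff, 2005). The $p/A^2$ cost of approximating a vector's largest entry within a factor $A$ is familiar from streaming (Saks & Sun, 2002; Bar-Yossef et al., 2004). Theorem 2 transfers it to networks by the argument of Arias-Castro et al. (2013). The new content of Theorems 1 and 3 is the treatment of unknown denominators.

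**Matrix–vector queries.** A pattern is a matrix–vector query in the sense of Sun et al. (2021), without access to the transpose. Recent work nearly settles the query cost of approximating a matrix on a fixed sparsity pattern (Musco & Ramesh, 2026). For the diagonal, the usual estimator has additive error proportional to the off-diagonal norm (Bekas et al., 2007; Dharangutte & Musco, 2023). Equation (1) requires relative accuracy, for which that estimator can need a number of queries polynomial in $\Delta$. Our dependence is logarithmic. Kacham & Woodruff (2023) prove round lower bounds for the different problem of matrix recovery. Our lower bound uses Gaussian conditioning as in Simchowitz et al. (2018), and a procedure resembling the leverage-score reweighting of Cohen et al. (2015).

## 3 Model and probe complexity

A stationary linear Hawkes network has $p$ recorded populations and finitely many hidden ones. Its background vector $\mu$ and integrated kernel $K$ are nonnegative, with $\rho(K)<1$. The entry $K_{ij}$ measures excitation of $i$ by $j$. Put $Q=(I-K)^{-1}$. Then $R$ is the recorded block of $Q$, and $r$ is the recorded part of $Q\mu$.

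The experimenter knows $r>0$, the nonzero weights $c\ge0$, and $\eta\in(0,1]$. Every recorded site is eligible. Multiplying the intensity of site $j$ by $1-\eta$ lowers $c^\top r$ by the amount $V_j$ in Equation (1) (Anonymous, 2027, Theorem 2). Since $d_j\ge1$,

$$\max\{1,\eta d_j\}\le z_j\le d_j.\tag{3}$$

**Assumption 1 (Calibrated patterns with exact means).** *A pattern $u\in\mathbb R_+^p$ adds a mean of $u_j$ immigrants at each recorded site $j$ and none at hidden sites. The experimenter observes the mean integrated response $Ru$ exactly, and has no other access to the network.*

A signed vector costs two patterns, one for each of its positive and negative parts. Our lower bounds hold even if it costs one.

A procedure may be randomized. It works in *rounds*, choosing all patterns of a round before seeing their responses. It is *nonadaptive* if it uses one round. We count patterns, and do not count the repetitions needed to estimate each mean.

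## 4 Finding the best target with multi-site probes

### 4.1 Interference with a good target is itself valuable

For $i\ne j$, define

$$F_{ij}=\frac{\eta r_jR_{ij}}{z_jr_i}.$$

This is the fraction of the activity at $i$ that is removed by suppressing $j$.

**Lemma 1 (Interference bound).** *For all recorded $i\ne j$, we have $F_{ij}V_i\le V_j$. Moreover,*

$$\frac{\eta\,c^\top r}{p}\le V^\star\le c^\top r,\qquad \Delta\le\max_i\frac{(Rr)_i}{r_i}\le p\Delta.\tag{4}$$

To use the lemma, take an active set $S$, a scale $s$, and independent uniform signs $g_j$. Apply $u_j=2^{-s}r_jg_j$ on $S$ and zero elsewhere. Write $x_j=2^{-s}z_j$. The response gives

$$X:=\eta c^\top Ru=\sum_{j\in S}V_jx_jg_j,\tag{5}$$

$$Y_i:=\frac{(1-\eta)u_i+\eta(Ru)_i}{r_i}=x_ig_i+\sum_{j\in S\setminus\{i\}}F_{ij}x_jg_j\qquad(i\in S).\tag{6}$$

Thus $g_iY_i$ estimates the scaled denominator $x_i$, with noise symmetric about zero. Lemma 1 yields

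$$\operatorname{Var}(g_iY_i)\le \mathbb E[X^2]/V_i^2.\tag{7}$$

The observable fluctuation of total burden therefore bounds the noise at every valuable site. A site whose denominator remains too noisy can be discarded without estimating its value.

### 4.2 Screening from strong returns to weak returns

**Theorem 1 (Adaptive target selection).** *Under Assumption 1, let $\delta\in(0,1/2)$ and $\Lambda=\log(2p/(\eta\delta))$. There are procedures, given neither $N$ nor $\Delta$, with the following guarantees.*

*(a) With probability at least $1-\delta$, the first returns a best target after*

$$O\big(\Lambda N+\Lambda^2\log(2p\Delta)\big)$$

*patterns.*

*(b) Given $A\in[1,p]$, with probability at least $2/3$ the second returns a site with $V_j\ge V^\star/A$ after*

$$O\big(\log^3(2p/\eta)\,[\,p/A^2+\log(2p\Delta)\,]\big)$$

*patterns.*

The procedure starts at an amplitude for which all $x_j\le1$, and then doubles it repeatedly. A site leaves the active set once its denominator is known within a constant factor, or once its reading is too noisy. Each site's contributions to $\mathbb E[X^2]$ form a geometric series over the stages. This is why the costs $N$ and $\log\Delta$ add. Appendix A gives the algorithm and proof.

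## 5 Limits on every probe design

### 5.1 Competing targets require many patterns

**Theorem 2 (Cost of competition).** *Let $1\le A<p/8$. There is a distribution on fully observed feedforward networks with $r=c=\mathbf1$, $\Delta=1$, and $N\le1+p/A^2$, in which only one site has $V_j\ge V^\star/A$. Under Assumption 1, every procedure using at most $k$ patterns finds that site with probability at most*

$$\frac4p+14A\sqrt{\frac{k\ln p}{p}}.$$

The construction hides one strong source among many weak sources with random strengths. Appendix B gives the proof and extends it to raw window counts.

### 5.2 Recurrent returns require many rounds

**Theorem 3 (Cost of the return correction).** *Let $p\ge13$ and let $L\ge1$ be an integer. There is a distribution on fully observed stable networks with $r=c=\mathbf1$ and $\Delta\le3p^{14L}$, in which one site has benefit at least $\eta p/2$ and all others have benefit at most $2$. Under Assumption 1, every procedure using at most $k$ patterns in at most $t$ rounds finds that site with probability at most*

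$$\frac{k+6}{p}+2\sqrt{t/L}.\tag{8}$$

Self-excitation multiplies each column of $R$ by one of $L$ widely separated random scales. A small Gaussian perturbation lets the large columns mask the small ones.

A site can then affect the responses in two ways. It can dominate some linear combination of the patterns, which at most $k$ sites can do. Otherwise, its scale must take one particular value, determined by the patterns and the other scales. Each round gives the experimenter one guess at that value, however many patterns the round contains. Appendix C makes this argument precise for adaptive designs.

## 6 Matching bounds and the value of adaptivity

**Corollary 1 (Probe complexity).** *Fix $\eta$ and let $p$ be sufficiently large. Under Assumption 1, consider networks with $\Delta\le\Delta_0$, where $\Delta_0\ge1$, and require success probability $2/3$ on each network.*

*(a) On networks with $N\le N_0$, where $2\le N_0\le p$, the optimal worst-case number of patterns for finding a best target is*

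$$\widetilde\Theta\big(\min\{p,\ N_0+\log\Delta_0\}\big).$$

*(b) With no restriction on $N$, and for $1\le A\le\eta p/9$, the optimal number for finding a site with $V_j\ge V^\star/A$ is*

$$\widetilde\Theta\big(\min\{p,\ p/A^2+\log(2\Delta_0)\}\big).$$

*(c) There is an absolute constant $C$ such that, for $N_0=2$ and $\Delta_0=p^C$, adaptive procedures find the best target with $O(\log^3p)$ patterns, while nonadaptive procedures need at least $p/2$.*

*Proof.* For the upper bounds, use either $p$ single-site probes or Theorem 1, stopped when its budget is exhausted.

Theorem 2 shows that at least one pattern, and at least $\Omega(p/(A^2\log p))$ patterns, are needed in (b). Taking $A^2=p/(N_0-1)$ gives $\Omega(N_0/\log p)$ in (a), and again at least one.

The networks of Theorem 3 have $N\le1+16/(\eta^2p)\le2$, and only their best site is within a factor $\eta p/9$ of optimal. Take $L=\lfloor\log(\Delta_0/3)/(14\log p)\rfloor$. If $L\ge1$, Equation (8) with $t=k$ forces $k\ge\min\{p/3-6,\,L/36\}$. If $L<1$, then $\log\Delta_0/\log p=O(1)$. In both cases $k=\Omega(\min\{p,\log\Delta_0/\log p\})$, which completes (a) and (b).

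For (c), use Theorem 1(a), and Theorem 3 with $t=1$ and $L=400$. ∎

The gap in (c) is caused by the unknown denominators. If they were supplied, the patterns $u_j=r_jg_j/z_j$ would give $X=\sum_jV_jg_j$. One round of $O(\log p)$ such patterns would then locate the dominant site of Theorem 3 by the usual median estimator.

## 7 Discussion and Conclusion

With exact mean responses, a suppression decision can be far cheaper than reconstruction. If few targets compete and own-site responses are polynomially bounded, polylogarithmically many patterns find the optimum, whatever the hidden network. Many competitors or sufficiently strong returns remove this advantage. Corollary 1 quantifies both obstacles up to logarithmic factors.

These results are asymptotic, and we report no experiments. The constants are too large to save patterns on an array of eight sites. The networks of Theorem 3 are very close to criticality, so they limit uniform guarantees and are not offered as models of tissue. That theorem also does not cover procedures that use event timing or higher moments. The optimal powers of $\log p$, and the cost under noise with bounded stimulation amplitude, remain open.

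## A ADAPTIVE TARGET SELECTION

### A.1 Proof of Lemma 1

The entry $Q_{lj}$ is the total weight of walks from $j$ to $l$ in the complete network. Let $f_{ij}$ be the weight of walks from $j$ that end at their first visit to $i$. Splitting at that visit gives $Q_{ij}=Q_{ii}f_{ij}$ and $Q_{lj}\ge Q_{li}f_{ij}$. Hence, for all populations $l,i,j$,

$$Q_{lj}\ge Q_{li}Q_{ij}/Q_{ii}.\tag{9}$$

Summing against $c_l$ gives $b_j\ge b_iR_{ij}/d_i$. By Equation (3),

$$V_j\ge\frac{\eta r_jR_{ij}}{z_j}\cdot\frac{b_i}{d_i}=F_{ij}\frac{r_ib_i}{d_i}\ge F_{ij}V_i.$$

Summing Equation (9) against $\mu_j$ gives $r_l\ge R_{li}r_i/d_i$ for recorded $l,i$. It follows that $V_i\le r_ib_i/d_i\le c^\top r$ and that

$$d_l\le(Rr)_l/r_l\le\sum_id_i.$$

Finally, $b_i\ge c_id_i$ and $z_i\le d_i$ give $V_i\ge\eta c_ir_i$. These inequalities prove Equation (4). ∎

### A.2 The screening procedure

**Algorithm 1: SCREEN$(U,v)$.** The inputs are a set of sites $U$, a threshold $v>0$, an integer $s_0$ with $2^{s_0}\ge\Delta$, and an odd integer $h$. A *sample* is one evaluation of Equations (5) and (6) with fresh signs.

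Start with $S=U$ and an empty list. For $s=s_0,s_0-1,\dots,0$:

1. Take $h$ batches of 64 samples. Let $\widehat\beta$ be the median of the batch means of $X^2$.
2. Take $h$ new batches of $m=1+\lfloor2^{12}\widehat\beta/v^2\rfloor$ samples. For each $i\in S$, compute the batch means of $g_iY_i$ and of $g_iX$.
3. Treat each $i\in S$ by the first rule that applies.
   - If at least $3h/4$ means of $g_iY_i$ exceed $1/4$, *retire* $i$ from $S$. Add it to the list if the median of its means of $g_iX$ is at least $3v/16$.
   - If at least $3h/4$ means of $g_iY_i$ are below $1/2$, *keep* $i$ in $S$.
   - Otherwise, *discard* $i$ from $S$.

Finally, probe each listed site alone and compute its exact benefit.

**Lemma 2 (Screening).** *With probability at least $1-(s_0+1)(3p+1)e^{-h/32}$, the list contains every $i\in U$ with $V_i\ge v$, and the number of patterns is at most*

$$C_0h\Big(s_0+1+v^{-2}\sum_{j\in U}V_j^2\Big),\tag{10}$$

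*where $C_0$ is an absolute constant.*

*Proof.* Condition on the history before stage $s$, and put

$$\beta_s=\mathbb E[X^2]=\sum_{j\in S}V_j^2x_j^2.$$

We bound four kinds of failure, applying Hoeffding's inequality across the $h$ batches in each case.

(i) Since $\operatorname{Var}(X^2)\le2\beta_s^2$, a batch mean in step 1 errs by more than $\beta_s/2$ with probability at most $1/8$. Hence $\beta_s/2\le\widehat\beta\le3\beta_s/2$, except with probability $e^{-h/32}$. Condition on such a value of $\widehat\beta$, so that $m\ge2^{11}\beta_s/v^2$.

(ii) By Equation (6), each batch mean of $g_iY_i$ is symmetric about $x_i$. If $x_i\le1/4$, it exceeds $1/4$ with probability at most $1/2$, so $i$ is retired with probability at most $e^{-h/8}$. Likewise, if $x_i\ge1/2$, then $i$ is kept with probability at most $e^{-h/8}$. These bounds hold however large the noise is.

(iii) If $V_i\ge v$, Equation (7) bounds the variance of a batch mean of $g_iY_i$ by $2^{-11}$. Its error is below $1/8$ with probability at least $7/8$. Except with probability $e^{-h/32}$, at least $3h/4$ of the means have error below $1/8$.

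(iv) A batch mean of $g_iX$ has expectation $V_ix_i$ and variance at most $2^{-11}v^2$. Its error is below $v/16$ with probability at least $7/8$. The median has this accuracy except with probability $e^{-h/32}$.

There are at most $3p+1$ failure events per stage. Suppose none occurs.

Initially all $x_i\le1$. By (ii), a kept site has $x_i<1/2$, so $x_i\le1$ holds for every active site at every stage. At $s=0$ we have $x_i=z_i\ge1$, so no site is kept.

Let $V_i\ge v$. By (iii), the first rule applies if $x_i\ge3/8$, and one of the first two applies if $x_i<3/8$. Thus $i$ is never discarded, and is eventually retired. At that stage $x_i>1/4$ by (ii). Then (iv) puts it on the list.

Conversely, a listed site has $V_i\ge V_ix_i\ge v/8$. The list therefore has at most $64v^{-2}\sum_{j\in U}V_j^2$ entries. Each $x_j$ doubles between stages and is at most one while $j$ is active, so

$$\sum_s\beta_s\le\frac43\sum_{j\in U}V_j^2.$$

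Stage $s$ costs $2h(64+m)=O(h(1+\beta_s/v^2))$ patterns. Summing proves Equation (10). ∎

### A.3 Proof of Theorem 1

First apply the pattern $r$, and set $s_0=\lceil\log_2\max_i(Rr)_i/r_i\rceil$. By Lemma 1, $2^{s_0}\ge\Delta$ and $s_0\le\log_2(2p\Delta)$. If $s_0>p$, probe every site alone, which is within both budgets. Assume from now on that $s_0\le p$.

**Part (a).** Run SCREEN on all sites with $v=2^{-a}c^\top r$, for $a=0,1,\dots,\lceil\log_2(p/\eta)\rceil$. Stop when a listed site has benefit at least $v$, and return the best listed site.

Some $h=O(\Lambda)$ makes the conclusion of Lemma 2 hold in every call with probability at least $1-\delta$. The procedure then stops at the first threshold $v\le V^\star$. By Equation (4), this threshold occurs in the sequence and exceeds $V^\star/2$. Its list contains every best target.

The terms $v^{-2}\sum_jV_j^2$ grow geometrically and sum to at most $16N/3$. There are $O(\Lambda)$ calls, so Equation (10) gives the stated bound.

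**Part (b).** If $A<2$, probe every site alone. Otherwise, order the benefits as $V_{(1)}\ge\dots\ge V_{(p)}$. Among indices with $V_{(n)}\ge2V^\star/A$, choose $n$ maximizing $nV_{(n)}^2$.

Every such index $i$ satisfies $V_{(i)}^2\le nV_{(n)}^2/i$. In particular, $(V^\star)^2\le nV_{(n)}^2$. Bounding the remaining benefits by $2V^\star/A$ gives

$$\sum_jV_j^2\le nV_{(n)}^2\,\Gamma,\qquad\Gamma=1+\ln p+4p/A^2.$$

Choose a rate $\pi=2^{-a'}\in[1/n,2/n)$ and a threshold $v=2^{-a}c^\top r\in(V_{(n)}/2,V_{(n)}]$. Then $v>V^\star/A$. Include each site in $U$ independently with probability $\pi$.

The set $U$ meets the top $n$ sites with probability at least $1-1/e$. Also $\mathbb E[v^{-2}\sum_{j\in U}V_j^2]\le8\Gamma$. Hence, with probability at least $1-1/e-1/8>1/2$, the set contains a site of benefit at least $v$ and satisfies $v^{-2}\sum_{j\in U}V_j^2\le64\Gamma$.

The procedure tries every pair $0\le a'\le\lceil\log_2p\rceil$ and $0\le a\le\lceil\log_2(p^2/\eta)\rceil$, which includes the pair above. It draws three independent sets for each pair and runs SCREEN, aborting any call that would exceed $C_0h(s_0+1+64\Gamma)$ patterns. It returns the best site whose benefit was computed exactly.

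For the correct pair, at least one set is suitable with probability at least $7/8$. Some $h=O(\log(2p/\eta))$ makes the call on that set succeed with probability at least $7/8$. The overall success probability is at least $3/4$. There are $O(\log^2(2p/\eta))$ calls, which gives the stated cost. ∎

## B THE COST OF COMPETITION

### B.1 Proof of Theorem 2

Use $m=\lfloor p/2\rfloor$ sources and $n=p-m$ sinks. Choose a source $J$ uniformly, and let

$$\theta_j=\tfrac14+\sigma g_j+2A\,\mathbf1\{j=J\},\qquad\sigma=\frac1{8\sqrt{\ln p}},$$

where the $g_j$ are independent standard Gaussians. Set $K_{ij}=\theta_j/n$ for each sink $i$ and source $j$. All other entries are zero.

The event $\mathcal G$ that $|\sigma g_j|\le1/4$ for all $j$ has probability at least $1-1/p$. On $\mathcal G$, the matrix $K$ is nonnegative, with row sums at most $1/2+4A/p<1$. Taking $\mu=\mathbf1-K\mathbf1$ gives $r=\mathbf1$. The required distribution is this construction conditioned on $\mathcal G$.

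Here $R=I+K$, so $\Delta=1$. We have $V_J\ge\eta(1+2A)$, while all other benefits are at most $3\eta/2$. This proves the claims about the benefits and $N$.

Fix the procedure's random bits. Extend it arbitrarily, within its budget, to responses that come from no valid network, and consider the unconditioned construction. Each pattern reveals one inner product $\langle\theta,w\rangle$. By Gram–Schmidt, we may take the successive vectors $w_a$ to be orthonormal.

Let $P_j$ be the law of the answers given $J=j$, and let $P_0$ be their law with the term $2A\,\mathbf1\{j=J\}$ removed. Given earlier answers, the next answer is Gaussian with variance $\sigma^2$ under both laws. The means differ by $2Aw_a(j)$. The chain rule gives

$$\sum_j\mathrm{KL}(P_0\|P_j)=\frac{2A^2}{\sigma^2}\,\mathbb E_0\sum_a\|w_a\|^2\le128A^2k\ln p.$$

By Pinsker's and Jensen's inequalities, the success probability is at most $1/m+8A\sqrt{k\ln p/m}$. Conditioning on $\mathcal G$ adds at most $1/p$. Since $m\ge p/3$, the theorem follows. ∎

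### B.2 Raw window counts

Give all edges the same temporal shape. The law of the source events, spontaneous or induced, does not depend on $\theta$. Given these events, the sink counts in a window are independent Poisson variables. Their common mean is a known affine function of $\theta$. One inner product therefore suffices to simulate a window.

Theorem 2 consequently also holds for $k$ independently started windows of raw counts, at any stimulation amplitude. A pulse/sham block consists of two such windows.

## C THE COST OF THE RETURN CORRECTION

This appendix proves Theorem 3. Unmarked norms are Euclidean or operator norms. Set

$$\sigma=p^{-4},\qquad\zeta=p^{-7},\qquad\lambda=\zeta^{-2}=p^{14}.$$

### C.1 The networks

Draw the following independently: a uniform site $J$, uniform levels $\ell_1,\dots,\ell_p\in\{1,\dots,L\}$, and a $p\times p$ matrix $W$ of independent standard Gaussians. Define

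$$M_0=I+\tfrac1p\mathbf1\mathbf1^\top,\qquad M=M_0+\mathbf1e_J^\top+\sigma W,\qquad T(\ell)=\operatorname{diag}(\lambda^{\ell_j}),\qquad R=M\,T(\ell).\tag{11}$$

Write $T=T(\ell)$. Let $\mathcal G$ be the event that all $|W_{ij}|\le p$. Its complement has probability at most $2p^2e^{-p^2/2}\le1/p$.

**Validity on $\mathcal G$.** Put $w=\mathbf1/p+e_J$ and $M_1=I+\mathbf1w^\top$. Then $M_1^{-1}=I-\mathbf1w^\top/3$. In the maximum-row-sum norm, $\|M_1^{-1}\|_\infty\le5/3$ and $\|\sigma W\|_\infty\le p^{-2}$. The Neumann series gives

$$\|M^{-1}-M_1^{-1}\|_\infty\le4p^{-2}.$$

The matrix $I-M_1^{-1}$ has entries at least $1/(3p)$ and row sums $2/3$. Since $p\ge13$, the matrix $P=I-M^{-1}$ has positive entries and row sums below one. Hence

$$K=I-R^{-1}=(I-T^{-1})+T^{-1}P$$

is nonnegative with row sums below one. With $\mu=\mathbf1-K\mathbf1$, it defines a stable network with response $R$ and rates $r=\mathbf1$. Its own-site responses are $d_j=M_{jj}\lambda^{\ell_j}\le3\lambda^L$.

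**Benefits on $\mathcal G$.** The scale cancels in $b_j/d_j=(\mathbf1^\top Me_j)/M_{jj}$. By Equation (3),

$$V_j\le\frac{2+p^{-2}}{1+p^{-1}-p^{-3}}\le2\quad(j\ne J),\qquad V_J\ge\eta\,\frac{p+2-p^{-2}}{2+p^{-1}+p^{-3}}\ge\frac{\eta p}2.$$

The required distribution is Equation (11) conditioned on $\mathcal G$. As in Appendix B, fix the procedure's random bits and extend it to arbitrary responses within its budgets. Call its run on the unconditioned matrix $R$ the *real experiment*.

Let $\mathcal U_a$ be the span of the patterns in rounds $1,\dots,a$, with $\mathcal U_0=\{0\}$. The answers through round $a$ are equivalent to the restriction of $R$ to $\mathcal U_a$.

### C.2 A simulation that does not use the best target

For a subspace $\mathcal U$ and a level vector $y$, define the leverage of site $j$ by

$$\tau_j(y,\mathcal U)=\max_{u\in\mathcal U\setminus\{0\}}\frac{(T(y)u)_j^2}{\|T(y)u\|^2},$$

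with value zero if $\mathcal U=\{0\}$. This is the $j$th diagonal entry of the orthogonal projection onto $T(y)\mathcal U$. The leverages therefore sum to $\dim\mathcal U$, and they are nondecreasing in $\mathcal U$. The definition also gives

$$\frac{\tau_j}{1-\tau_j}=\lambda^{2y_j}\,\kappa_j(y_{-j},\mathcal U),\tag{12}$$

where $\kappa_j\in[0,\infty]$ does not depend on $y_j$ and is nonincreasing in every other level.

**Disclosure.** Maintain upper bounds $\bar\ell_j\ge\ell_j$. Initially every bound equals $L$ and every site is *unresolved*. After the patterns of round $a$ are chosen, repeat the following step for as long as possible:

> Take the smallest unresolved $j$ with $\tau_j(\bar\ell,\mathcal U_a)>\zeta^2$, and test whether $\ell_j=\bar\ell_j$. If so, mark $j$ as resolved. Otherwise decrease $\bar\ell_j$ by one.

Each step resolves a site or lowers a bound, so the process terminates. Write $\bar T=T(\bar\ell)$ for the resulting bounds.

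On resolved sites, $T$ and $\bar T$ agree. On unresolved sites, $0<T_{jj}\le\bar T_{jj}$ and $|(\bar Tu)_j|\le\zeta\|\bar Tu\|$ for all $u\in\mathcal U_a$. Consequently,

$$\|(T-\bar T)u\|\le\varepsilon\|\bar Tu\|\quad(u\in\mathcal U_a),\qquad\varepsilon=\sqrt p\,\zeta.\tag{13}$$

**Simulated answers.** Apply Gram–Schmidt to the patterns in the inner product $\langle\bar Tu,\bar Tu'\rangle$. This gives a matrix $B$ whose columns complete $\mathcal U_{a-1}$ to $\mathcal U_a$, such that $\bar Z=\bar TB$ has orthonormal columns orthogonal to $\bar T\mathcal U_{a-1}$. In place of $RB$, the simulation reports

$$M_0\bar Z+\sigma G,\tag{14}$$

where $G$ is a fresh standard Gaussian matrix. Linearity and the earlier answers then determine the answers to the requested patterns.

The simulation never uses $J$. It accesses $\ell$ only through the disclosure tests.

### C.3 Few sites are resolved

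**Lemma 3.** *Let $\mathcal E$ be the set of sites resolved by the end of the simulation. Then $\mathbb E|\mathcal E|\le k+2p\sqrt{t/L}$.*

*Proof.* Suppose $j$ is resolved in round $a$. At that moment its bound equals its level, and all other bounds are at least their levels. Equation (12) gives $\tau_j(\ell,\mathcal U_a)>\zeta^2$. Put $L_0=\sqrt{tL}$. At least one of three cases holds.

*Case 1: $\tau_j(\ell,\mathcal U_a)>1-\zeta^2$.* The same inequality holds for $\mathcal U_t$, whose leverages sum to at most $k$. The number of such sites is an integer at most $k+p\zeta^2<k+1$, so it is at most $k$.

*Case 2: $\ell_j<L_0$.* The expected number of such sites is at most $pL_0/L$.

*Case 3: at the start of round $a$, site $j$ is unresolved with $\bar\ell_j\ge L_0$, and $\zeta^2<\tau_j(\ell,\mathcal U_a)\le1-\zeta^2$.* Condition on all tests and simulated answers before round $a$. These determine $\mathcal U_a$.

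The simulation's Gaussian matrices are independent of $\ell$. The tests constrain each unresolved level only by its current upper bound. Hence the unresolved levels are conditionally independent, with $\ell_j$ uniform on $\{1,\dots,\bar\ell_j\}$.

Condition also on $\ell_{-j}$. Case 3 requires the odds in Equation (12) to lie in the open interval $(\zeta^2,\zeta^{-2})$. Raising $\ell_j$ by one multiplies these odds by $\lambda^2=\zeta^{-4}$. At most one value of $\ell_j$ qualifies, so Case 3 has probability at most $1/L_0$ for each pair $(j,a)$.

Adding the cases gives $\mathbb E|\mathcal E|\le k+pL_0/L+pt/L_0$, as claimed. ∎

### C.4 The real and simulated answers are close

Run the disclosure process alongside the real experiment as well, without showing it to the procedure. Let $\Pi$ be the orthogonal projection onto $T\mathcal U_{a-1}$.

Given $(\ell,J)$, the real answers before round $a$ determine $W\Pi$. Conditional on them, $W(I-\Pi)$ has the law of $G'(I-\Pi)$ for a fresh standard Gaussian matrix $G'$. This follows by induction over the patterns. Each new direction is determined by the past, and the restrictions of a Gaussian matrix to orthogonal subspaces are independent.

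**Lemma 4.** *Fix $(\ell,J)$ and the answers before round $a$. Suppose that $\|\sigma W\Pi\|\le1$ and that $J$ is unresolved after the disclosure in round $a$. Then the conditional law of $RB$ is within total variation distance $4p^{-2}$ of the law in Equation (14).*

*Proof.* Put $Z=TB$. Equation (13) gives $\|Z-\bar Z\|\le\varepsilon$. For $u\in\mathcal U_{a-1}$ we have $\bar Z^\top\bar Tu=0$ and $\|\bar Tu\|\le\|Tu\|/(1-\varepsilon)$. Therefore

$$\|Z^\top Tu\|\le\varepsilon\|Tu\|+\|\bar Z^\top(T-\bar T)u\|\le3\varepsilon\|Tu\|.$$

Thus $\|\Pi Z\|\le3\varepsilon$ and $\|(I-\Pi)Z-\bar Z\|\le4\varepsilon$. The matrix $\Sigma=Z^\top(I-\Pi)Z$ satisfies

$$\|\Sigma-I\|\le8\varepsilon+16\varepsilon^2\le9\varepsilon.$$

The real answer is

$$RB=M_0Z+\mathbf1e_J^\top Z+\sigma W\Pi Z+\sigma W(I-\Pi)Z.$$

Its rows are conditionally independent Gaussians with covariance $\sigma^2\Sigma$. Since $J$ is unresolved, $\|e_J^\top Z\|\le\|e_J^\top\bar Z\|\le\zeta$. The conditional mean therefore differs from $M_0\bar Z$, in operator norm, by at most

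$$\|M_0\|\varepsilon+\sqrt p\,\zeta+\|\sigma W\Pi\|\,\|\Pi Z\|\le2\varepsilon+\varepsilon+3\varepsilon=6\varepsilon.$$

The squared Frobenius norm of this difference is at most $36p\varepsilon^2$.

Use the formula for the relative entropy of two Gaussians, with $x-1-\ln x\le(x-1)^2$ for $x\ge1/2$. Since $\varepsilon^2=p^{-13}$,

$$\mathrm{KL}(\text{real}\,\|\,\text{simulated})\le\frac{36p\varepsilon^2}{2\sigma^2}+\frac{p^2}{2}(9\varepsilon)^2\le20p^{-4}.$$

Pinsker's inequality proves the lemma. ∎

### C.5 Proof of Theorem 3

Give both experiments the same $(\ell,J)$. Couple their answers maximally in each round for as long as their histories agree. While the histories agree, so do the patterns, the disclosures, and the matrices $B$.

At most $p$ rounds enlarge the span of the patterns, and the other rounds introduce no randomness. By Lemma 4, the probability that the histories first separate in a round satisfying its hypotheses is at most $4/p$.

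On $\mathcal G$ we have $\|\sigma W\Pi\|\le\sigma p^2\le1$ in every round. Suppose that $\mathcal G$ holds, the real procedure outputs $J$, and no separation of the kind just bounded occurs. Then either the simulation resolves $J$, or the histories agree throughout and the simulation also outputs $J$.

Since $J$ is uniform and independent of the simulated run,

$$\Pr(\mathcal G\text{ and real success})\le\frac{\mathbb E|\mathcal E|+1}{p}+\frac4p.$$

Conditioning on $\mathcal G$ adds at most $\Pr(\mathcal G^c)\le1/p$. Lemma 3 now gives

$$\Pr(\text{success}\mid\mathcal G)\le\frac{k+6}{p}+2\sqrt{t/L}.\qquad∎$$
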